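# Recovering Mixed Poisson Counts from Averages Rounded to the Nearest Integer: Identification and Rates for Linked and Unlinked Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts are sometimes released only as a daily average over a window of $n$ days, rounded to the nearest integer. We ask what many such reports reveal when the counts are Poisson given a rate that varies between units with an unknown distribution $G$.

Suppose first that each unit reports before and after an event that multiplies every rate by $\rho$. For any two window lengths and any $G$ not concentrated at zero, the law of the rounded pair determines both $\rho$ and $G$. Closed-form moment equations give a $\sqrt N$-consistent estimator of $\rho$ from $N$ units, and they extend to fixed-effects regression with bounded covariates. The expected number of excess events is much harder to estimate. For windows of at least three days, rates in $[0,M]$ and $\rho\in[1/2,2]$, its minimax error has order $(\log\log N/\log N)^2$.

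Suppose instead that each unit reports once, over one of several distinct windows $n_1,\dots,n_J$, and put $\sigma=\sum_j1/n_j$. Among distributions with all exponential moments, $G$ is identified if and only if $\sigma\ge1/2$. When $\sigma<1/2$ and the rates lie in $[0,M]$, the minimax error for the mean rate is $(\log N)^{-2\sigma+o(1)}$.

## 1 Introduction

Much of the theory of rounding runs forward, from a known distribution to its rounded version. Sheppard (1898) corrected the moments of grouped data, and Janson (2006, 2025) gave exact formulas for rounded continuous and discrete variables. The inverse problem is usually studied in parametric models, within the coarse data framework of Heitjan and Rubin (1991). For example, Fu et al. (2021) treat Poisson regression for grouped counts, and Kalavasis et al. (2026) characterize the convex partitions that identify a Gaussian mean.

Rivera et al. (2021) drew attention to a coarsening in which the grid widens as data accumulate. A count $X$ collected over $n$ days is replaced by
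$$U=n[X/n],\qquad [x]=\lfloor x+1/2\rfloor .$$
Equivalently, one learns whether $X\ge a$ for each $a$ in the set of cut points
$$A_n=\{\lceil n/2\rceil+kn:\ k\ge0\}.$$
They derived the generating function and moments of $U$, and the maximum likelihood estimator of a Poisson mean. Their motivation was Hurricane Maria, for which rounded daily death averages were reported for 19 days before landfall and 11 days from landfall on. They asked how rounding affects such a comparison, and they proposed nonparametric estimation of the hidden count distribution as future work.

We take up both questions for a population of units, such as districts, whose daily rates $\Lambda$ have an unknown distribution $G$. In the *linked* design, each unit reports before and after an event that multiplies its rate by a common factor $\rho$. In the *unlinked* design, each unit reports once, but window lengths differ between units.

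Without rounding, the linked design is the fixed-effects Poisson model, and conditioning on a unit's total removes its rate (Hausman et al., 1984). Rounding hides that total. Coarsening can also rule out $\sqrt N$-estimation altogether, as Chamberlain (2010) showed for two-period binary panels with non-logistic errors. We show that rounding does not. For all window lengths and every $G$ not concentrated at zero, both $\rho$ and $G$ are identified, and $\rho$ is estimable at rate $N^{-1/2}$. Our moment equations are an instance of functional differencing (Bonhomme, 2012), like those of Honoré and Weidner (2025) for logit panels. We know of no earlier equations of this kind for rounded counts.

The unlinked design leads to a completeness problem for the functions $t^ae^{-n_jt}$, $a\in A_{n_j}$. For one window this is classical. Fuchs (1946) characterized the complete systems $t^{a_k}e^{-t}$ with separated exponents, and Horváth (2010) treats more general weights. Those results have a single weight, whereas here each window brings its own. We prove that, when $G$ has all exponential moments, the densities $1/n_j$ of distinct windows add, and identification holds exactly when their sum reaches $1/2$. To our knowledge this is new for two or more windows.

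Section 2 gives the identification theorems. Section 3 treats estimation, including logarithmic minimax rates for excess deaths and for the mean rate when rates are bounded. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Properties of the Rounded Reports

### 2.1 Linked Case

Let $\Lambda\sim G$ on $[0,\infty)$ and $\rho>0$. Given $\Lambda$, let
$$X\sim\text{Poisson}(n_1\Lambda),\qquad Y\sim\text{Poisson}(n_2\rho\Lambda)\tag{1}$$
be independent. We observe $U_1=n_1[X/n_1]$ and $U_2=n_2[Y/n_2]$. Put
$$h=\operatorname{lcm}(n_1,n_2),\qquad d=2h-1,\qquad r=n_2\rho/n_1,\qquad \tau=r^h,$$
$$m_s=\int(n_1\lambda)^se^{-(n_1+n_2\rho)\lambda}\,dG(\lambda).$$
Write $\pi(a,b)=P(a\le X<a+h,\ b\le Y<b+h)$ for the probability of the square with corner $(a,b)$. Along an antidiagonal these probabilities have a rigid form.

**Lemma 1.** *For each integer $\ell\ge0$ there is a polynomial $R_\ell$ of degree at most $d-1$, whose coefficient of degree $d-1$ is $(-1)^{h-1}m_\ell$, such that*
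$$(a+h-1)!\,(b+h-1)!\,\pi(a,b)=r^bR_\ell(b)\tag{2}$$
*for all integers $a,b>-h$ with $a+b=\ell$.*

Let $a_k=\lceil n_1/2\rceil+kh$, $b_k=\lceil n_2/2\rceil+kh$ and $\ell_L=a_0+b_0+Lh$. The antidiagonal $\ell_L$ carries $L+1$ squares that can be observed from $(U_1,U_2)$. Their corners are $(a_{L-k},b_k)$, $0\le k\le L$.

Take $L=2d-1$. Let $Q_k$ be the indicator that $(X,Y)$ lies in the $k$th of these squares, multiplied by $(a_{L-k}+h-1)!\,(b_k+h-1)!$. Define the statistics
$$\psi_k(t)=\sum_{v=0}^d(-1)^v\binom dv t^{d-v}Q_{k+v},\qquad k=0,\dots,d-1.$$

**Corollary 1.** *Let $\kappa=(-1)^{h-1}h^{d-1}r^{b_0}m_{\ell_{2d-1}}$. For every $G$,*
$$\operatorname E\psi_k(\tau)=0,\qquad \operatorname E\psi_k'(\tau)=d!\,\kappa\,\tau^{k+d-1},\tag{3}$$
*and for every $t$,*
$$\sum_{k=0}^{d-1}(-1)^k\binom{d-1}k\tau^{-k}\operatorname E\psi_k(t)=(d-1)!\,\kappa\,(t-\tau)^d.\tag{4}$$

The same differencing works on any antidiagonal with $d+1$ observable squares. For instance, let $n_1=n_2=2$ and write $P(u,v)=P(U_1=u,U_2=v)$. Then, whatever $G$ is,
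$$14\rho^6P(8,2)-9\rho^4P(6,4)+9\rho^2P(4,6)-14P(2,8)=0.$$

Equation (2) also holds for squares that are not aligned with the rounding grid. Polynomial interpolation therefore recovers probabilities that were never reported.

**Theorem 1.** *In model (1), let $n_1,n_2\ge1$ be arbitrary and suppose $G$ is not concentrated at zero. Then the law of $(U_1,U_2)$ determines $\rho$ and $G$, and hence the law of $(X,Y)$.*

No tail condition on $G$ is needed. The proof uses only that the two sets of cut points contain infinite arithmetic progressions with a common difference $h$. It therefore also covers rounding half to even, rounding down, rounding to a fixed number of decimals, and suppression of small counts. The same is true of Theorem 3 below.

### 2.2 Unlinked Case

Let $n_1<\dots<n_J$ be window lengths. For each $j$ we know only the law of $[X_j/n_j]$, where $X_j\sim\text{Poisson}(n_j\Lambda)$ given $\Lambda$, and $\Lambda\sim G$. Put
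$$\sigma=\frac1{n_1}+\dots+\frac1{n_J}.$$
For $\alpha\ge1$, let $\mathcal G_\alpha$ be the set of $G$ with $\int e^{s\lambda^\alpha}dG<\infty$ for every $s>0$. Thus $\mathcal G_1$ consists of the mixtures whose counts have an entire probability generating function.

**Theorem 2.** *Let $\alpha\ge1$. The map from $G\in\mathcal G_\alpha$ to the $J$ laws of the rounded averages is one-to-one if and only if*
$$\sigma\ge\frac1{2\alpha}.$$
*If $\sigma<1/(2\alpha)$, two members of $\mathcal G_\alpha$ with different means give the same $J$ laws.*

Take $\alpha=1$. A single window suffices only if $n\le2$. The sets $\{3,6\}$ and $\{3,7,42\}$ suffice, while $\{3,7\}$ and $\{3,7,43\}$ do not. Common factors of the window lengths play no role. Unlinked windows of 11 and 19 days have $\sigma=30/209$, so they fail to determine the mean even in $\mathcal G_3$. By Theorem 1, the same two windows determine every $G$ once the reports are linked.

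## 3 Applications

### 3.1 Inference on the rate ratio $\rho$

We allow the rate ratio to depend on covariates. Let $(\Lambda_i,Z_i,X_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed. Suppose (1) holds given $(\Lambda_i,Z_i)$, with $\rho=\exp(Z_i^\top\eta_0)$. The rate may depend on the covariates in any way, and $Z_i\equiv1$ is the simple before-and-after comparison. We observe $Z_i$ and the two rounded averages.

Let $\Psi_i(\eta)$ be the vector $(\psi_0(t),\dots,\psi_{d-1}(t))$ for unit $i$, evaluated at $t=(n_2e^{Z_i^\top\eta}/n_1)^h$. Following Bierens (1982) and Lavergne and Patilea (2013), let $\hat\eta$ minimize
$$\sum_{i,i'=1}^Ne^{-|Z_i-Z_{i'}|^2/2}\,\Psi_i(\eta)^\top\Psi_{i'}(\eta)\tag{5}$$
over a compact set whose interior contains $\eta_0$.

**Theorem 3.** *Suppose $Z$ is bounded, $\operatorname EZZ^\top$ is nonsingular, and $P(\Lambda>0\mid Z)>0$ almost surely. Then, for any fixed $n_1,n_2$, the vector $\sqrt N(\hat\eta-\eta_0)$ converges in distribution to a centered normal law.*

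When $n_1=n_2=n$, this estimator uses only units whose two rounded averages sum to $4n-1$. Such units can be extremely rare, so the variance can be enormous. Some reliance on large counts cannot be avoided.

**Proposition 1.** *In model (1), let $n_1=n_2=n$ and $\rho\ne1$, and let $G$ have infinite support. For every $\rho'$ close enough to $\rho$ there is a $G'$ such that $(\rho,G)$ and $(\rho',G')$ give the same value to $P(U_1=kn,U_2=ln)$ whenever $k+l<n$.*

### 3.2 Estimating Excess Deaths from Linked Reports

In model (1), the expected number of excess deaths per unit is
$$\beta=\operatorname E\Bigl(Y-\frac{n_2}{n_1}X\Bigr)=n_2(\rho-1)\operatorname E\Lambda .$$
For bounded rates and unrounded counts, a sample mean estimates $\beta$ at rate $N^{-1/2}$.

Fix $0\le M_0<M<\infty$ and define $\mathcal R_N=\inf_{\hat\beta}\sup\operatorname E|\hat\beta-\beta|$. Here $\hat\beta$ uses $N$ independent rounded pairs, and the supremum is over $\rho\in[1/2,2]$ and all $G$ on $[M_0,M]$.

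**Theorem 4.** *Let $n_1,n_2\ge3$. As $N\to\infty$, with constants depending on $n_1,n_2,M_0,M$,*
$$\mathcal R_N\asymp\Bigl(\frac{\log\log N}{\log N}\Bigr)^2\quad\text{if }M_0=0,\qquad\qquad \log\frac1{\mathcal R_N}\asymp\frac{\log N}{\log\log N}\quad\text{if }M_0>0.$$

Rounding thus treats the two usual measures of excess mortality very differently. The relative measure $\rho$ keeps its parametric rate. The absolute measure $\beta$ has no polynomial minimax rate, even when the rates are bounded away from zero.

### 3.3 Estimating the Mean Rate from Unlinked Reports

In the setting of Section 2.2, suppose $N$ independent units report for each window. Distributions of bounded support lie in every $\mathcal G_\alpha$, so Theorem 2 tells them apart. The sum $\sigma$ now governs the rate of estimation.

**Theorem 5.** *Let $\sigma<1/2$ and $0<M<\infty$. The minimax mean absolute error for $\operatorname E\Lambda$, over all $G$ on $[0,M]$, is*
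$$(\log N)^{-2\sigma+o(1)}.$$

Each window contributes $2/n_j$ to the exponent. Windows of 11 and 19 days give about $0.29$. Logarithmic rates are familiar for Poisson mixing densities (Roueff and Rydén, 2005). Under rounding they already govern the first moment.

## 4 Discussion

Within the mixed Poisson model, whether rounding can be undone depends on how the reports are organized. Two linked windows of any lengths identify the hidden count distribution. Unlinked windows do so in $\mathcal G_1$ exactly when their reciprocals sum to at least $1/2$.

The results concern many units, and the linked ones require the multiplicative structure (1). They do not repair a single pair of averages for one region. Theorem 3 establishes a rate for each fixed distribution. We do not claim that its estimator is efficient, or practical for long windows.

We have not found the rate in Theorem 5 for $\sigma\ge1/2$. Nor do we know whether $\sigma\ge1/2$ identifies $G$ with no tail condition. A proof of that would have to use the equality of exposure and rounding width, which our proof does not. To see this, take widths $n=4,6,8$, so that $\sigma=13/24$, and Poisson means $s_n\Lambda$ with $s_n=\cot(\pi/n)-1/2$. Then $D(t)=e^{-t/2}\cos t$ satisfies
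$$\int_0^\infty D(t)t^{a-1}e^{-s_nt}dt=(a-1)!\,\sin^a(\pi/n)\cos(\pi a/n)=0,\qquad a\in A_n.$$
By the argument for (8) below, identification then fails among distributions with exponential tails.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $\mathrm i=\sqrt{-1}$.

### A.1 Proof of Lemma 1

We have $P(X=x,Y=y)=m_{x+y}r^y/(x!\,y!)$. Summing over the square gives (2) with
$$R_\ell(b)=\sum_{i,j=0}^{h-1}m_{\ell+i+j}\,r^j\prod_{v=i+1}^{h-1}(\ell-b+v)\prod_{v=j+1}^{h-1}(b+v).\tag{6}$$
If $a+i<0$ or $b+j<0$, one of the products vanishes, as it should. The $(i,j)$ term has degree $2h-2-i-j$ in $b$, so only $i=j=0$ contributes to degree $d-1$. ∎

### A.2 Proof of Corollary 1

By Lemma 1, $\operatorname EQ_k=\tau^kR(k)$, where $R$ is a polynomial of degree at most $d-1$ with coefficient $\kappa$ in that degree. Let $\Delta$ be the forward difference in $k$. Then
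$$\tau^{-k}\operatorname E\psi_k(t)=(t-\tau-\tau\Delta)^dR(k).$$
We have $\Delta^dR=0$ and $\Delta^{d-1}R=(d-1)!\,\kappa$, and $d-1$ is even. Evaluating and differentiating at $t=\tau$ gives (3). Applying $\Delta^{d-1}$ at $k=0$ gives (4). ∎

### A.3 Proof of Theorem 1

Since $G$ is not concentrated at zero, $\kappa\ne0$. By (3) and (4), $\tau$ is the only common zero of the functions $\operatorname E\psi_k$. So $\rho$ is determined.

For $L\ge d-1$, the antidiagonal $\ell_L$ has at least $d$ observable squares. These determine $R_{\ell_L}$, and hence $\pi(a,b)$ for all $a,b>-h$ with $a+b=\ell_L$.

Put $y_0=\ell_{d-1}$. For $y\ge y_0$, tiling the event $\{Y\ge y\}$ by squares gives
$$P(Y\ge y)=\sum_{b\in\{y,\,y+h,\dots\}}\ \ \sum_{\substack{a>-h\\ a+b\equiv y_0\ (\mathrm{mod}\ h)}}\pi(a,b).\tag{7}$$
Every term has $a+b>y_0-h$, so $a+b=\ell_L$ for some $L\ge d-1$. Thus $P(Y=y)$ is determined for all $y\ge y_0$.

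These probabilities give the $y_0$th derivative of the generating function of $Y$, which is
$$\int(n_2\rho\lambda)^{y_0}e^{-n_2\rho\lambda(1-s)}dG(\lambda),\qquad 0\le s<1.$$
Uniqueness of Laplace transforms determines $G$ on $(0,\infty)$. The remaining mass is at zero. ∎

### A.4 Proof of Theorem 2

For two distributions $G,G'$, put $D(t)=G((t,\infty))-G'((t,\infty))$. The gamma integral for Poisson tails shows that, for a window $n$ and $a\ge1$,
$$P_G(X\ge a)-P_{G'}(X\ge a)=\frac{n^a}{(a-1)!}\int_0^\infty D(t)t^{a-1}e^{-nt}dt.\tag{8}$$
Let $H$ be an even common multiple of the windows, and let $\omega=e^{2\pi\mathrm i/H}$. Call $z^ae^{-n_jz}$, with $a\in A_{n_j}$ and $a\le H$, a *basic function*. There are $H\sigma$ of them. By (8), $G$ and $G'$ give the same $J$ laws if and only if
$$\int_0^\infty D(t)\,w_\nu(t)\,t^{Hk}\,\frac{dt}t=0\quad\text{for all basic }w_\nu\text{ and all }k\ge0.\tag{9}$$
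Both directions of the proof rest on a Casorati determinant.

**Lemma 2.** *Let $p\le H/2$. Let $w(z)$ be the column with entries $z^{a_\nu}e^{-s_\nu z}$, $1\le\nu\le p$, where the pairs $(a_\nu,s_\nu)\in\{1,\dots,H\}\times\mathbb R$ are distinct. Then*
$$W(z)=\det\bigl[w(z),w(\omega^{-1}z),\dots,w(\omega^{1-p}z)\bigr]\not\equiv0 .$$

*Proof.* Take $z=t>0$ and remove the factor $t^{\sum a_\nu}$. What remains is a linear combination of the functions $\exp\{-t\sum_l s(l)\omega^{-l}\}$, where $s(0),\dots,s(p-1)$ runs over the distinct arrangements of the $s_\nu$.

The numbers $\cos(2\pi l/H)$, $0\le l<p$, are strictly decreasing. By the rearrangement inequality, the nondecreasing arrangement is the unique minimizer of $\sum_l s(l)\cos(2\pi l/H)$. Its exponential therefore dominates all the others as $t\to\infty$.

Up to sign, its coefficient is a product of determinants $\det(\omega^{-la_\nu})$, one for each value of $s_\nu$. In each, $l$ runs over consecutive integers and the numbers $\omega^{-a_\nu}$ are distinct. So each is a nonzero multiple of a nonzero Vandermonde determinant. ∎

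**Sufficiency.** Suppose $\sigma\ge1/(2\alpha)$, and let $G,G'\in\mathcal G_\alpha$ satisfy (9). Then $|D(t)|\le C_se^{-st^\alpha}$ for every $s$. Form $w$ from $p=\min(H\sigma,H/2)$ basic functions. The sector
$$\Sigma=\{0<\arg z<2\pi p/H\}$$
has opening between $\pi/\alpha$ and $\pi$.

Define a vector $u(z)$ by $u(z)\cdot v=\det[v,w(\omega^{-1}z),\dots,w(\omega^{1-p}z)]$, where the dot product is bilinear. Its entries are entire of exponential type, and
$$u(z)\cdot w(z)=W(z),\qquad u(z)\cdot w(\omega^{-l}z)=0\quad(1\le l<p).\tag{10}$$
Put
$$\mathcal L_\nu(\varphi)=\sum_{l=0}^{H-1}\int_0^\infty D(t)w_\nu(t)\varphi(\omega^lt)\frac{dt}t .$$
The sum over $l$ keeps only the powers $t^{Hk}$ in a Taylor series. Hence (9) and the decay of $D$ give $\mathcal L_\nu(\varphi)=0$ for every entire $\varphi$ of exponential type.

For $z$ off the rays $\omega^l[0,\infty)$, let $\mathcal L_\nu$ act on the variable $\zeta$ and define
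$$S_\nu(z)=\mathcal L_\nu\Bigl(\frac1{\zeta-z}\Bigr)=Hz^{H-1}\int_0^\infty\frac{D(t)w_\nu(t)}{t^H-z^H}\frac{dt}t,\tag{11}$$
$$f(z)=\sum_\nu\mathcal L_\nu\Bigl(\frac{u_\nu(\zeta)}{\zeta-z}\Bigr)=\sum_{l=0}^{H-1}\int_0^\infty\frac{D(t)\,u(\omega^lt)\cdot w(t)}{\omega^lt-z}\frac{dt}t.\tag{12}$$
By (10), the terms $1\le l<p$ in (12) vanish. So $f$ is analytic on all of $\Sigma$. Also,
$$f(z)-u(z)\cdot S(z)=\sum_\nu\mathcal L_\nu\Bigl(\frac{u_\nu(\zeta)-u_\nu(z)}{\zeta-z}\Bigr),\tag{13}$$
and the right side is zero.

In the same way, $z^kf(z)=\sum_\nu\mathcal L_\nu\bigl(\zeta^ku_\nu(\zeta)/(\zeta-z)\bigr)$ for all $k\ge0$. Therefore, for $z\in\Sigma$,
$$|f(z)|\operatorname{dist}(z,\partial\Sigma)\le C|z|^{-k}\sup_{t>0}t^ke^{-t^\alpha}.$$
Choosing $k=\lfloor\alpha|z|^\alpha\rfloor$ bounds the right side by $Ce^{-|z|^\alpha}$.

Now $\Sigma$ contains a translated sector of opening $\pi/\alpha$ at distance at least 1 from $\partial\Sigma$. Mapping it onto a half-plane turns $f$ into an analytic function that is $O(e^{-c|\zeta|})$. Such a function is bounded and has a divergent logarithmic integral on the boundary, so it vanishes. This is Watson's uniqueness theorem. Hence $f\equiv0$ on $\Sigma$.

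Let $0<\arg z<2\pi/H$. Since $S(\omega z)=\omega^{-1}S(z)$, equation (13) gives
$$u(\omega^kz)\cdot S(z)=0,\qquad 0\le k<p.$$
By (10), the matrix $\bigl(u(\omega^kz)\cdot w(\omega^jz)\bigr)_{0\le k,j<p}$ is triangular, with diagonal entries $W(\omega^kz)$. So Lemma 2 gives
$$\det\bigl[u(z),u(\omega z),\dots,u(\omega^{p-1}z)\bigr]\not\equiv0.\tag{14}$$
It follows that $S\equiv0$. Stieltjes inversion in the variable $t^H$, applied to (11), gives $D=0$ almost everywhere. Thus $G=G'$.

**Necessity.** If $\sigma<1/(2\alpha)$, apply the next lemma with $\delta=1$ and $\alpha<\gamma<1/(2\sigma)$. Its proof extends the contour rotation behind the indeterminate moment problems of Stieltjes (1894).

**Lemma 3.** *Let $1<\gamma<1/(2\sigma)$. There is $c>0$ with the following property. For each $\delta\in(0,1]$, there are distributions $G_+$ and $G_-$ that give the same $J$ laws, have means differing by at least $c\delta$, and satisfy $\int e^{c(\lambda/\delta)^\gamma}dG_\pm\le2$.*

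*Proof.* Since $\sigma<1/2$, every window is at least 3. So every basic function vanishes at 0 to order at least 2. Form $w$ from all the basic functions together with the function $z$, so that $p=H\sigma+1$. Take $H$ so large that $\gamma p/H<1/2$. Lemma 2 gives $W\not\equiv0$.

Let $g_l(z)$ be $(-1)^l$ times the minor of $[w(z),w(\omega^{-1}z),\dots,w(\omega^{-p}z)]$ that omits the column $w(\omega^{-l}z)$. Then $g_p=\pm W$ and
$$\sum_{l=0}^pg_l(z)\,w(\omega^{-l}z)=0.\tag{15}$$

*Step 1: the minors at the origin.* Suppose two entries of $w$ vanish at 0 to orders $o\le o'$ that are congruent modulo $H$. Subtract from the second a suitable multiple of $z^{o'-o}$ times the first, so that its order rises. This changes no minor, because $z^H$ has the same value in every column.

The sum of the orders never exceeds the order of $W$. So the process stops, with orders $o_\nu$ that are distinct modulo $H$. The entry $z$ is never altered, since it alone has the least order.

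Divide every $g_l$ by $z^{\sum o_\nu}$ and keep the same name. The $g_l$ remain entire of exponential type, and (15) still holds for the original $w$. By the Vandermonde formula, $\chi(x)=\sum_lg_l(0)x^l$ is a nonzero multiple of $\prod_\nu(x-\omega^{-o_\nu})$. In particular,
$$\chi(\omega^{-1})=0,\qquad \chi'(\omega^{-1})\ne0.$$

*Step 2: the perturbation.* On $0\le\arg z\le2\pi p/H$, let $\Phi(z)=\exp\{-(e^{-\mathrm i\pi p/H}z)^\gamma\}$. Since $\gamma p/H<1/2$, we have $|\Phi(z)|\le e^{-c|z|^\gamma}$ there. Define
$$D(t)=\sum_{l=0}^pg_l(\omega^lt)\,\frac{\delta}{\omega^lt}\,\Phi(\omega^lt/\delta).$$
With $\tilde g_l(z)=(g_l(z)-g_l(0))/z$, this reads
$$D(t)=D_0(t/\delta)+\delta\sum_l\tilde g_l(\omega^lt)\Phi(\omega^lt/\delta),\qquad D_0(s)=\frac1s\sum_lg_l(0)\omega^{-l}\Phi(\omega^ls).$$
Because $\chi(\omega^{-1})=0$, we have $D_0(s)=O(s^{\gamma-1})$ and $D_0'(s)=O(s^{\gamma-2})$ near 0. Since $\gamma>1$, it follows that, uniformly in $\delta\le1$,
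$$|D(0)|+\int_0^\infty|D'(t)|\,e^{c(t/\delta)^\gamma}dt\le C.\tag{16}$$

*Step 3: its moments.* Let $F(z)=z^{Hk}w_\nu(z)$, where $w_\nu$ is any entry of the original $w$. The $l$th term of $\int_\varepsilon^\infty DF\,dt/t$ is the integral of
$$\delta\,g_l(z)\,\Phi(z/\delta)\,F(\omega^{-l}z)\,z^{-2}$$
along $\omega^l[\varepsilon,\infty)$. By Cauchy's theorem, it equals the integral along $[\varepsilon,\infty)$ minus the integral along the arc from $\varepsilon$ to $\omega^l\varepsilon$.

The integrals along $[\varepsilon,\infty)$ sum to zero by (15). As $\varepsilon\to0$, the arc integral tends to $\delta g_l(0)\omega^{-l}F'(0)\,2\pi\mathrm il/H$. Hence
$$\int_0^\infty D(t)F(t)\frac{dt}t=-\frac{2\pi\mathrm i}{H\omega}\,\chi'(\omega^{-1})\,\delta F'(0).$$
Divide $D$ by the nonzero constant in front of $\delta F'(0)$, and take the real part. The new $D$ satisfies (9) and (16). Taking $F(z)=z$ gives $\int_0^\infty D\,dt=\delta$.

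Let $\mu$ have density $-D'$ and an atom $-D(0)$ at zero. Then $\mu$ has total mass zero and $\mu((t,\infty))=D(t)$. With $C$ from (16), let $G_\pm$ be the positive and negative parts of $\mu/C$, each completed to a probability measure by the same mass at zero. ∎

### A.5 Proof of Theorem 3

Let $\mathbb H$ be the space of $\mathbb C^d$-valued functions that are square integrable for the standard normal law, viewed as a real Hilbert space. Define $\xi_i(\eta)\in\mathbb H$ as the function $s\mapsto\Psi_i(\eta)e^{\mathrm is^\top Z_i}$. Then (5) equals $N^2\|\bar\xi(\eta)\|^2$, where the bar denotes the sample mean.

On bounded sets of $\eta$, the function $\xi_i$ and its first two derivatives are bounded by a constant. So $\bar\xi$ and its derivative converge uniformly in probability to their expectations.

By uniqueness of Fourier transforms, $\operatorname E\xi(\eta)=0$ if and only if $\operatorname E(\Psi(\eta)\mid Z)=0$ almost surely. Apply Corollary 1 conditionally on $Z$, noting that $\kappa\ne0$ almost surely. The condition becomes $Z^\top\eta=Z^\top\eta_0$ almost surely, that is, $\eta=\eta_0$. Hence $\hat\eta$ is consistent.

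Let $\Gamma$ be the derivative of $\operatorname E\xi$ at $\eta_0$. By (3), the $k$th component of $\Gamma v$ is
$$s\mapsto h\,d!\,\operatorname E\bigl(\kappa\,\tau^{k+d}\,Z^\top v\;e^{\mathrm is^\top Z}\bigr).$$
This vanishes only if $v=0$, so $\Gamma^*\Gamma$ is invertible.

We have $\|\bar\xi(\eta_0)\|=O_P(N^{-1/2})$ and $\bar\xi(\hat\eta)=\bar\xi(\eta_0)+(\Gamma+o_P(1))(\hat\eta-\eta_0)$. The first-order condition for $\hat\eta$ then gives
$$\sqrt N(\hat\eta-\eta_0)=-(\Gamma^*\Gamma)^{-1}N^{-1/2}\sum_i\Gamma^*\xi_i(\eta_0)+o_P(1).$$
The summands are bounded and centered, so the central limit theorem applies. ∎

### A.6 Proof of Proposition 1

Let $p_{kl}(\lambda)$ be the probability of the cell $(kn,ln)$ given $\Lambda=\lambda$, and put $\theta=n\lambda$. This cell is the square with $a=kn-\lfloor n/2\rfloor$ and $b=ln-\lfloor n/2\rfloor$. With $\ell=a+b$, the function $e^{(1+\rho)\theta}p_{kl}$ is a polynomial in $\theta$ of degree $\ell+2n-2$.

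We claim that the $p_{kl}$ with $k+l<n$ are linearly independent. In a nontrivial relation, consider the largest value of $k+l$ that occurs. It is at least 1, so the corresponding $\ell$ is nonnegative. Cells with smaller $k+l$ do not contribute to the powers $\theta^{\ell+2n-2-q}$, $0\le q<n$.

By (6), the coefficient of such a power, multiplied by $(a+n-1)!\,(b+n-1)!\,\rho^{-b}$, is a polynomial in $b$ of degree $q$. Its leading coefficient is
$$(-1)^q\rho^{n-1}\sum_{v=0}^q(-1/\rho)^v,$$
which is nonzero because $\rho\ne1$. The relation therefore gives weights on at most $n$ points $b$, not all zero, that annihilate every polynomial of degree below $n$. This is impossible, which proves the claim.

Let $\mathbf p_\rho$ be the vector made of these functions and the constant 1. A nontrivial combination of its entries has finitely many zeros on $[0,\infty)$. So its Gram matrix under $G$ is nonsingular. For $\rho'$ near $\rho$, put
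$$v=\Bigl(\int\mathbf p_{\rho'}\mathbf p_{\rho'}^\top\,dG\Bigr)^{-1}\int(\mathbf p_\rho-\mathbf p_{\rho'})\,dG,\qquad dG'=(1+v^\top\mathbf p_{\rho'})\,dG.$$
Then $\int\mathbf p_{\rho'}dG'=\int\mathbf p_\rho\,dG$. Since $v\to0$ as $\rho'\to\rho$ and $\mathbf p_{\rho'}$ is bounded, $G'$ is a probability measure. ∎

### A.7 Proof of Theorem 4

This proof and the next use two standard reductions (Donoho and Liu, 1991).

- **Lower bounds.** Suppose two parameters give sample laws within total variation $1/2$. Then the minimax error is at least a quarter of the difference between their targets.
- **Upper bounds.** Let $\Omega(\varepsilon)$ be the supremum of the difference between targets whose report laws are within $\varepsilon$ in $\ell^1$. For bounded rates, $\sum_u\sqrt{P(u)}\le C$. So the empirical laws are within $N^{-1/4}$ of the truth, except with probability $O(N^{-1/4})$. Choosing any parameter that fits this well gives error at most $\Omega(2N^{-1/4})+O(N^{-1/4})$.

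We also use the duality between moment matching and polynomial approximation, as in Wu and Yang (2016).

**Lower bound.** Take $\rho=2$ and put $q=n_1+2n_2$. For an event $E$ determined by $(U_1,U_2)$,
$$F(\lambda)=P(E\mid\Lambda=\lambda)=e^{-q\lambda}\sum_{s\ge0}P(E\mid X+Y=s)\frac{(q\lambda)^s}{s!}.$$
Thus $|F^{(s)}|\le(2q)^s$ on $[0,\infty)$. Totals 0 and 1 both give the report $(0,0)$, because $n_1,n_2\ge3$. Hence $F'(0)=0$.

Consider the functional $p\mapsto p'(0)$ on polynomials of degree at most $K$, with the supremum norm on $[M_0,M]$. Let $B_K$ be its norm. If $M_0=0$, Markov's inequality gives $B_K\le2K^2/M$. If $M_0>0$, then $B_K\le C^K$.

By the Hahn–Banach theorem, the functional is represented by a signed measure $\mu$ on $[M_0,M]$ with $\|\mu\|=B_K$. This measure has mass 0 and first moment 1. So $G_\pm=2\mu_\pm/B_K$ are probability measures whose means differ by $2/B_K$.

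The Taylor polynomial of $F$ at 0 of degree $K$ integrates to zero against $\mu$. Therefore
$$|P_{G_+}(E)-P_{G_-}(E)|\le\frac{2(2qM)^{K+1}}{(K+1)!}.$$
For $K=\lceil2\log N/\log\log N\rceil$ and large $N$, this is at most $1/(2N)$. Both lower bounds on $\mathcal R_N$ follow.

**Upper bound.** Let $(\rho,G)$ and $(\rho',G')$ give laws within $\varepsilon$.

*Step 1: a common ratio.* By (3), $|\operatorname E_{\rho,G}\psi_k(\tau')|\le C\varepsilon$. Then (4) gives $m_\ell|\rho-\rho'|^d\le C\varepsilon$, where $\ell=\ell_{2d-1}\ge d$. Jensen's inequality gives $m_\ell\ge c(\operatorname E_G\Lambda)^\ell$. Hence
$$|\rho-\rho'|\operatorname E_G\Lambda\le C\varepsilon^{1/\ell}.$$
Replacing $\rho$ by $\rho'$ changes $\beta$ by $O(\varepsilon^{1/\ell})$. By coupling the Poisson variables, it changes the law by the same order. We may therefore assume that $\rho=\rho'$ and that the laws are within $\varepsilon_1=C\varepsilon^{1/\ell}$.

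*Step 2: unrounded probabilities.* For a square on the antidiagonal $\ell_L$, $L\ge d-1$, interpolate (2) from the $d$ nearest observable squares. Their corners are at bounded distance from $(a,b)$. So the Lagrange weights and the ratios of powers of $r$ are bounded, and the ratios of factorials are at most $C\ell_L^C$. Thus
$$|\pi(a,b)-\pi'(a,b)|\le C\ell_L^C\,\varepsilon_1.$$
In (7), there are $O(V^2)$ squares with $a+b\le V$. The others lie in $\{X+Y>V\}$, which has probability $O(e^{-V})$. Taking $V=\log(1/\varepsilon_1)$ gives
$$|P(Y=y)-P'(Y=y)|\le C\varepsilon_1^{1/2},\qquad y\ge y_0.\tag{17}$$

*Step 3: the mean.* We use a polynomial $F_k$ of degree at most $k$ with $F_k(0)=1$, $0\le F_k\le1$ on $[0,M]$, and $\lambda F_k(\lambda)\le e_k$ on $[M_0,M]$. With $T_k$ the Chebyshev polynomial, take
$$F_k=\frac{M\{1-T_k(1-2\lambda/M)\}}{2k^2\lambda},\quad e_k=\frac M{k^2}\qquad\text{if }M_0=0,$$
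$$F_k=(1-\lambda/M)^k,\quad e_k=M(1-M_0/M)^k\qquad\text{if }M_0>0.$$
Put
$$p_k(\lambda)=\lambda\,(1-F_k(\lambda))^{y_0}\sum_{s\le k}\frac{(n_2\rho\lambda)^s}{s!}.$$
Then $|e^{-n_2\rho\lambda}p_k(\lambda)-\lambda|\le Ce_k$ on $[M_0,M]$. The polynomial $p_k$ is divisible by $\lambda^{y_0}$. It has degree $O(k)$ and is bounded on $[0,M]$, so its coefficients are at most $C^k$ in absolute value.

Since $\int e^{-n_2\rho\lambda}(n_2\rho\lambda)^y\,dG=y!\,P(Y=y)$, inequality (17) yields
$$|\operatorname E_G\Lambda-\operatorname E_{G'}\Lambda|\le Ce_k+e^{Ck\log k}\varepsilon_1^{1/2}.$$
Choose $k=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c$ small. Then $\Omega(\varepsilon)\le Ce_k$, which gives both upper bounds on $\mathcal R_N$. ∎

### A.8 Proof of Theorem 5

**Lower bound.** Take $G_\pm$ from Lemma 3 and move their mass above $M$ to zero. This changes the means and the report laws by $O(e^{-c\delta^{-\gamma}})$. Let $\delta$ be a small multiple of $(\log N)^{-1/\gamma}$. The two sample laws are then within total variation $1/2$, while the means differ by at least $c\delta$. Now let $\gamma$ increase to $1/(2\sigma)$.

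**Upper bound.** Let $G,G'$ on $[0,M]$ give laws within $\varepsilon$ for each window. Define $D,w,u,\mathcal L_\nu,S,f$ and $\Sigma$ as in the sufficiency part of A.4, with $p=H\sigma$. The sector $\Sigma$ has opening $2\pi\sigma$. Statements (10)–(14) remain valid, but the right side of (13) need not vanish.

Put $K=\lfloor\log(1/\varepsilon)/(2\log\log(1/\varepsilon))\rfloor$. By (8), the integral in (9) is at most $\varepsilon\,(Hk+H)!$ in absolute value. It is also at most $CM^{Hk}$. Use the first bound for $Hk\le K$ and the second for $Hk>K$. Cauchy's estimates then give
$$|\mathcal L_\nu(\varphi)|\le C3^{-K}\max_{|\zeta|\le3M}|\varphi(\zeta)|$$
for every $\varphi$ analytic on that disc. Consequently,
$$|f|+|S|\le C3^{-K}\ \text{ for }|z|\ge4M,\qquad |f-u\cdot S|\le C3^{-K}\ \text{ for }|z|\le4M.\tag{18}$$

Let $z_0=K^{-1}e^{\mathrm i\pi\sigma}$. By (12), $|f|\le CK$ on $z_0+\overline\Sigma$. Together with (18), the maximum principle gives
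$$\log|f(z_0+\zeta)|\le\log(CK)-K\operatorname{Im}\Bigl\{\Bigl(\frac{\zeta}{5M}\Bigr)^{1/(2\sigma)}\Bigr\},\qquad\zeta\in\Sigma,\ |\zeta|\le5M.\tag{19}$$

Fix $0<\vartheta<2\sigma$ and put $\delta=K^{-\vartheta}$, so that $|z_0|=o(\delta)$. Choose $\phi\in(0,2\pi/H)$ such that the determinant (14) has no zero on the open ray $\arg z=\phi$. On the segment $\delta\le|z|\le4M$ of that ray, its modulus is at least $c\delta^C$.

On the same segment, (18) and (19) give
$$|u(\omega^kz)\cdot S(z)|\le CK\exp\bigl(-cK^{1-\vartheta/(2\sigma)}\bigr),\qquad0\le k<p.$$
By Cramer's rule, $S(z)$ is smaller there than any fixed power of $1/K$. Since $S(\omega z)=\omega^{-1}S(z)$, the same holds on the corresponding segment of the ray $\arg z=\phi-2\pi/H$.

Choose $\nu$ with $w_\nu(z)=z^ae^{-n_1z}$ and $a=\lceil n_1/2\rceil<H$. Let $\mathcal C$ be the positively oriented boundary of the region
$$\{\delta<|z|<4M,\ \ \phi-2\pi/H<\arg z<\phi\}.$$
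By (11) and the residue theorem,
$$\int_\delta^MD(t)\,dt=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{zS_\nu(z)}{w_\nu(z)}\,dz.$$
The two segments and the outer arc contribute $o(\delta)$. After the substitution $t=\delta s$, the inner arc contributes at most
$$C\delta\int_{\phi-2\pi/H}^{\phi}\int_0^\infty\frac{s^{a-1}}{|s^H-e^{\mathrm iHx}|}\,ds\,dx.$$
This double integral is finite, because $1\le a<H$ and the singularity at $(s,x)=(1,0)$ is integrable in the plane. Its finiteness also justifies the exchange of integrals in the residue calculation.

Since $|D|\le1$, we obtain
$$|\operatorname E_G\Lambda-\operatorname E_{G'}\Lambda|=\Bigl|\int_0^MD(t)\,dt\Bigr|\le C\delta.$$
Thus $\Omega(\varepsilon)=O(K^{-\vartheta})$ for every $\vartheta<2\sigma$, and the reduction in A.7 completes the proof. ∎
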